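\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\qin}{q_{\mathrm{in}}}
\newcommand{\Xe}{\mathscr{X}_{\mathrm{esc}}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\parindent0pt
\parskip7pt

\title{\bf Thermoacoustic tomography with a single sensor\\ and a generic sound speed}
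\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In ThermoAcoustic Tomography (TAT), an initial pressure is recovered from the wave it produces. When the sound speed is constant, no finite number of point sensors is enough. We prove that one sensor is enough when the speed is known and generic in the sense of Baire. The model is the lossless wave equation in the whole of $\RR^2$ or $\RR^3$, with no reflecting wall. For a generic smooth speed equal to $1$ outside the unit ball, the pressure at one given point, on any half-line of times, determines every $L^2$ source with compact support in the open ball. For a generic speed which differs from $1$ by a Schwartz function and does not trap the rays issued from the sensor, an arbitrarily short record determines every source in a given bounded region, provided that it starts after these rays have left the region. Near the constant speed, this waiting time is optimal. In the second setting, and for a sensor with an $L^2$ profile, back and forth nudging with one scalar feedback converges to the source for every positive gain. The data are exact throughout, and no stability estimate is claimed.
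\end{abstract}

\section{Introduction}

In ThermoAcoustic Tomography (TAT), a brief electromagnetic pulse heats a body and creates an initial pressure $f$. The resulting wave is recorded by sensors, and the image of the body is obtained by recovering $f$ from their signals (see~\cite{KK} for an overview). Each sensor supplies a function of one variable, whereas $f$ depends on two or three. The theory therefore usually assumes that the sensors fill a hypersurface.

Bonnefond and Marinesque~\cite{BM} applied to TAT the \emph{back and forth nudging} (BFN) algorithm of Auroux and Blum~\cite{AB}, and proved its convergence for a constant speed and complete data. They stress that an experiment has a limited number of sensors. Their computations test variable speeds and thinned sensor arrays, and they observe some redundancy in the data. They regard the heterogeneity of the medium and the scarcity of sensors as two difficulties. We ask whether the first can make up for the second: \emph{how many sensors are needed when the sound speed is not constant?}

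Earlier work covers three situations.
\begin{itemize}
\item With a \emph{hypersurface of sensors}, uniqueness is well understood, for constant~\cite{FPR} and variable speeds~\cite{AK,SU}. Stefanov and Uhlmann~\cite{SU} only need an open piece of the surface and a finite time.
\item With \emph{finitely many point sensors and a constant speed}, uniqueness fails. In the plane, Agranovsky and Quinto~\cite{AQ} found all the sensor sets for which it fails. In dimension three, Ammari and Sini~\cite{AS} recently described the states that finitely many point sources can reach, which is the dual question. These states have infinite codimension.
\item In a \emph{closed reflecting cavity}, one sensor and an infinite record suffice if the eigenvalues are simple and no eigenfunction vanishes at the sensor. Simplicity is a generic property~\cite{Uh}. Reverberation is exploited in this way in~\cite{DF,CB,Li}.
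\end{itemize}
Single-detector imaging through a scattering medium has also been demonstrated experimentally~\cite{DB}. We know of no corresponding uniqueness theorem in an open medium. There the cavity argument is not available: the spectrum is continuous, with infinite multiplicity, and the wave escapes.

In this paper, we show that for a generic smooth speed the answer is \emph{one sensor}. Theorem~\ref{th:long} concerns a body in homogeneous surroundings and an infinite record, and it makes no assumption on the rays. Theorem~\ref{th:short} allows the heterogeneity to extend beyond the body and assumes that the rays issued from the sensor escape. A record of arbitrarily short duration is then enough. In both theorems a single speed serves for all sources, and it may be as close to a constant as one wishes. Theorem~\ref{th:bfn} gives the convergence of the BFN with one channel.

The proof surrounds the body with a very weak radial coating. We show that every source then excites some scattering resonance, and that a further perturbation lets the sensor hear the resonances separately. To shorten the record, we repeat the construction with coatings that recede to infinity, in such a way that the limiting speed is real-analytic. The late signal is then determined by any short piece of it, and the Baire theorem carries this uniqueness over to generic smooth speeds.

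Several ingredients have a history. Deducing completeness from resolvent bounds along rays goes back to Keldysh, and the completeness of one-dimensional resonant states to Regge~\cite{Re}. Radial scatterers with a singularity at the edge of their support were analysed by Zworski~\cite{Zw}. Generic simplicity of resonances is due to Klopp and Zworski~\cite{KZ} for potential perturbations, and to Xiong~\cite{Xi} for obstacles. Our analytic approximation follows Whitney~\cite{Wh}. The fact that back and forth observers~\cite{RTW} recover the observable part of a state is due to Haine~\cite{Ha}. We prove the versions that we need.

Section~\ref{sec:pres} states the results and gathers some facts about resonances. Sections~\ref{sec:long}, \ref{sec:short} and~\ref{sec:bfn} contain the proofs of the three theorems.

\subsection*{Notation}

\begin{itemize}
\item The dimension is $n=2$ or $3$. We write $B_r=\{|x|<r\}$ and $A(r_1,r_2)=\{r_1<|x|<r_2\}$.
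\item The pairing $\scal uv=\int uv$ is bilinear, and $u$ may be a measure.
\item Sources are real-valued. Elements of $L^2(\Omega)$ are extended by zero outside $\Omega$.
\item We set $\HH=\{\lambda\in\CC:\re\lambda>0\}$, and $\mathscr S$ is the real Schwartz space.
\item A set is \emph{residual} if it contains a countable intersection of dense open sets.
\end{itemize}

\section{Presentation of the results}\label{sec:pres}

\subsection{The TAT problem with one sensor}

We describe the sound speed $c$ by $q=c^{-2}$. A \emph{medium} is a real function $q\in L^\infty(\RR^n)$ with a positive lower bound. The operator $L=-q^{-1}\Delta$, with domain $H^2(\RR^n)$, is self-adjoint and nonnegative in $L^2(q\ud x)$. A source $f\in L^2$ produces the pressure $p(t)=\cos(t\sqrt L)f$, which solves
\begin{equation}\label{wave}
q\,\partial_{tt}p-\Delta p=0,\qquad p(0)=f,\qquad \partial_tp(0)=0.
\end{equation}

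A \emph{sensor} is a nonzero finite real measure $\phi$ supported in a closed ball $S$ of radius less than $1$. This ball may lie anywhere. The main examples are a point sensor $\delta_{x_0}$ and a small transducer with a profile $\phi\in L^2$. The sensor delivers the scalar \emph{signal}
\[
y_f(t)=\scal{\phi}{p(t)} .
\]
For rough $f$, this means the distribution $y_f=Y_f''$, where
\[
Y_f(t)=\scal{\phi}{L^{-1}(1-\cos t\sqrt L)f}.
\]
Since $H^2(\RR^n)$ consists of bounded continuous functions, $Y_f$ is continuous and is $O(1+t^2)$.

\begin{Definition}
Let $\mathcal I$ be an open interval and $\Omega$ a nonempty bounded open set. \emph{The record on $\mathcal I$ determines the sources in $\Omega$} if $f=0$ is the only $f\in L^2(\Omega)$ whose signal is constant on $\mathcal I$.
\end{Definition}

In particular, $f\mapsto y_f|_{\mathcal I}$ is then injective on $L^2(\Omega)$.

\subsection{Uniqueness}

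Let $\mathscr X_B$ be the set of smooth media equal to $1$ outside $B_1$, with the $C^\infty$ topology. Let $\mathscr X$ be the set of media such that $q-1\in\mathscr S$, with the topology of $\mathscr S$. Both are open subsets of affine Fr\'echet spaces, so their residual subsets are dense.

\begin{Theorem}[Homogeneous surroundings]\label{th:long}
Let $\phi$ be a sensor. For every $q$ in a residual subset of $\mathscr X_B$, every $T>0$ and every $0<a<1$, the record on $(T,\infty)$ determines the sources in $B_a$. For each of these $q$, the same is true of the point sensor $\delta_{x_0}$ for almost every $x_0\in\RR^n$.
\end{Theorem}

A \emph{ray} is a unit speed geodesic of the metric $q\ud x^2$. Let $\Xe$ be the set of $q\in\mathscr X$ for which every ray starting from $\supp\phi$ tends to infinity. It contains all non-trapping media of $\mathscr X$. Given $\Omega$, the \emph{escape time} is
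\[
T_*(q)=\sup\{t\ge0:\ \text{some ray starting from $\supp\phi$ is in $\overline\Omega$ at time $t$}\}.
\]
We shall check that $\Xe$ is open and that $T_*$ is finite on it.

\begin{Theorem}[Short records]\label{th:short}
Let $\phi$ be a sensor and $\Omega$ a nonempty bounded open set. For every $q$ in a residual subset of $\Xe$, the record on any nonempty open interval $\mathcal I\subset(T_*(q),\infty)$ determines the sources in $\Omega$.
\end{Theorem}

\begin{Remark}
(a) Let $\phi=\delta_{x_0}$, and suppose that the rays from $x_0$ to $\overline\Omega$ are minimizing, as they are for $q$ near $1$. Then $T_*$ is the largest travel time from $\overline\Omega$ to $x_0$. If $T<T_*$, a source supported near a farthest point gives no signal on $(0,T)$. The time in Theorem~\ref{th:short} is thus optimal in this case.

(b) By finite speed of propagation, cutting off $q-1$ far away does not change a record of bounded duration. So, for a given bounded $\mathcal I$, uniqueness holds for a set of media with $q-1\in C_c^\infty$ which is dense in $\{q\in\Xe:T_*(q)<\inf\mathcal I\}$.

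(c) Genericity cannot be dropped. Let $n=3$, let $q$ be radial, and take $N$ point sensors. If $2\ell+1>N$, some nonzero spherical harmonic $Y$ of degree $\ell$ vanishes in the directions of all the sensors, and the sources $g(|x|)Y(x/|x|)$ give no signal. This is a classical argument; compare~\cite[Proposition~4.6]{AS}.
\end{Remark}

\subsection{Nudging}

Here the sensor has a profile $\phi\in L^2$, and $f\in H_0^1(\Omega)$, so that $y_f$ is $C^1$. We give $H_0^1(\Omega)$ the norm $\|\nabla\cdot\|_{L^2}$. For $v\in H^1(\RR^n)$, let $P_\Omega v$ be the element $w\in H_0^1(\Omega)$ that minimizes $\|\nabla(v-w)\|_{L^2}$. The following is the scheme of~\cite{BM}, with a feedback of rank one and with $P_\Omega$ in place of a sharp cutoff.

\begin{Definition}[Iterate of the one-channel BFN]
Fix $T>0$, a gain $k>0$ and an estimate $f_j\in H^1_0(\Omega)$.
\begin{enumerate}
\item {\sf[Forward evolution]} Compute the solution $p_j$ of~\eqref{wave} with source $f_j$, up to time $T$.
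\item {\sf[Backward evolution]} Starting from the Cauchy data of $p_j$ at time $T$, solve down to $t=0$
\[
q\,\partial_{tt}\tilde p_j-\Delta\tilde p_j=k\,\phi\,\partial_t\big(\scal{\phi}{\tilde p_j}-y_f\big).
\]
\item {\sf[Update]} Set $f_{j+1}=P_\Omega\,\tilde p_j(0)$.
\end{enumerate}
\end{Definition}

The backward problem is well posed, because the feedback is bounded on $H^1\times L^2$.

\begin{Theorem}\label{th:bfn}
Let $\phi\in L^2$ be a sensor, $k>0$ and $f,f_1\in H_0^1(\Omega)$.
\begin{itemize}
\item[(i)] If $q$ is as in Theorem~\ref{th:short} and $T>T_*(q)$, then $f_j\to f$ in $H_0^1(\Omega)$.
\item[(ii)] If $q$ is as in Theorem~\ref{th:long} and $\Omega=B_a$ with $a<1$, then $f_j$ has a limit $f^T$ in $H_0^1(\Omega)$ for each $T$, and $f^T\to f$ as $T\to\infty$.
\end{itemize}
\end{Theorem}

\subsection{Some useful facts about resonances}

We use the following unique continuation property~\cite[Section~17.2]{Ho3}. If $V$ is bounded, a solution of $\Delta u=Vu$ on a connected open set is zero as soon as it vanishes on a nonempty open subset, or to infinite order at a point.

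The next facts are standard (see~\cite[Chapter~3 and Appendices~B,~C]{DZ} and~\cite{GS}). Let $\mathscr Q$ be the set of media for which $q-1$ has compact support. For $\lambda\in\HH\setminus\RR$, we denote by $R^\flat(\lambda)$ the inverse of $-\Delta-\lambda^2q$ on $L^2(\RR^n)$. By self-adjointness,
\begin{equation}\label{flat}
\|R^\flat(\lambda)\|\le C/|\im\lambda^2| .
\end{equation}
Let $R_0(\lambda)$, $\lambda\in\HH$, be the operator with kernel $e^{i\lambda|x-y|}/(4\pi|x-y|)$ if $n=3$, and $\frac i4H_0^{(1)}(\lambda|x-y|)$ if $n=2$. For $\im\lambda>0$ it is the inverse $R_0^\flat(\lambda)$ of $-\Delta-\lambda^2$. For $\im\lambda<0$, the kernel of $R_0-R_0^\flat$ is a constant multiple of
\begin{equation}\label{jump}
\lambda^{n-2}\int_{|\omega|=1}e^{i\lambda\omega\cdot(x-y)}\ud\omega .
\end{equation}

Let $D$ be a cube containing all the bounded sets under consideration. The operator $K(\lambda)=\lambda^2(q-1)R_0(\lambda)$ is Hilbert--Schmidt on $L^2(D)$. We have
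\begin{equation}\label{cont}
R:=R_0(\Id-K)^{-1},\qquad (\Id-K)^{-1}=\Id+\lambda^2(q-1)R,
\end{equation}
and $R(\lambda):L^2_{\rm comp}\to H^2_{\rm loc}$ is the meromorphic continuation of $R^\flat$ from $\{\im\lambda>0\}$ to $\HH$. It is symmetric for $\scal\cdot\cdot$. Its poles, the \emph{resonances}, are the zeros of the regularized determinant $d(\lambda)=\det_2(\Id-K(\lambda))$. The order of the zero is the \emph{multiplicity}. At a resonance $\lambda_0$, the leading Laurent coefficient of $R$ has a symmetric kernel $\sum a_{ij}\psi_i(x)\psi_j(y)$, where the sum is finite and $(\Delta+\lambda_0^2q)\psi_i=0$. If the multiplicity is one, the pole is simple and the residue has kernel $\psi(x)\psi(y)$ with $\psi\ne0$.

We call a resonance, and its \emph{state} $\psi$, \emph{audible} if the multiplicity is one and $\scal\phi\psi\neq0$. The determinant $d$, and $R$ away from its poles, depend analytically on $q$ under bounded perturbations supported in $D$. By Rouch\'e's theorem and Cauchy's formula, an audible resonance persists under small perturbations of this kind, and its state varies continuously in $H^2(D)$.

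\begin{Lemma}\label{lem:hear}
Let $q\in\mathscr Q$, and let $f\in L^2$ have compact support. If $y_f$ is constant on some $(T,\infty)$, then $\scal{qf}{\psi}=0$ for every audible state $\psi$.
\end{Lemma}

\begin{proof}
For $\lambda\in\HH$ with $\im\lambda>0$, the spectral theorem gives
\[
\int_0^\infty e^{i\lambda t}Y_f(t)\ud t=\frac i\lambda\scal{\phi}{R(\lambda)(qf)} .
\]
Since $Y_f$ is a polynomial for $t>T$, the left side extends holomorphically to $\CC\setminus\{0\}$. The residue of the right side at an audible resonance $\lambda_0$ is $i\lambda_0^{-1}\scal\phi\psi\scal{qf}\psi$, and it must vanish.
\end{proof}

\begin{Lemma}\label{lem:silent}
Let $q$ be a medium and $\mu$ a finite measure supported in a closed ball $S'$. Suppose that, for uncountably many $\lambda\in\HH$, the equation $(-\Delta-\lambda^2q)G=\mu$ has a solution $G\in L^2(\RR^n)$ supported in $S'$. Then $\mu=0$.
\end{Lemma}

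\begin{proof}
Take an open ball $B'\supset S'$ and a real orthonormal basis $(e_j)$ of $L^2(B',q\ud x)$ made of Dirichlet eigenfunctions, $-\Delta e_j=\omega_j^2qe_j$. They belong to $H^2(B')$, so we may test the equation with them. If $\lambda$ is none of the $\omega_j$, we find
\[
G=\sum_j\frac{\scal{\mu}{e_j}}{\omega_j^2-\lambda^2}\,e_j .
\]
This series converges in $L^2(B')$ for one $\lambda$, so it defines a meromorphic function of $\lambda$. Its restriction to $B'\setminus S'$ vanishes for uncountably many $\lambda$, hence identically. Each residue solves an eigenvalue equation and vanishes on $B'\setminus S'$, so it is zero by unique continuation. Thus all the $\scal\mu{e_j}$ vanish, $G=0$ and $\mu=0$.
\end{proof}

\section{Proof of Theorem~\ref{th:long}}\label{sec:long}

\subsection{Effect of a weak coating}

Fix $0<a<b$, an integer $M\ge2$ and $\sigma>0$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $[0,a]$ and $\chi=1$ near $b$. The \emph{coating} is the $C^{M-1}$ function
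\begin{equation}\label{coating}
\beta(r)=\sigma\chi(r)(b-r)_+^M,\qquad r=|x| .
\end{equation}
Let $R_1$ and $R_1^\flat$ be the resolvents of the medium $q_1=1+\beta$. Without a coating, the difference~\eqref{jump} is exponentially large in the lower half-plane. With a coating, however weak, it becomes exponentially small on $B_a$.

\begin{Lemma}\label{lem:coat}
For almost every $\theta\in(0,\pi/2)$ there is $\delta>0$ such that
\[
\|R_1(\lambda)-R_1^\flat(\lambda)\|_{L^2(B_a)\to L^2(B_a)}\le e^{-\delta|\lambda|}
\]
when $\arg\lambda=-\theta$ and $|\lambda|$ is large.
\end{Lemma}

\begin{proof}
We discard the countably many half-lines that contain a resonance. Put $s=i\lambda$. We let $s$ vary, with $|s|$ large, in a sector $\Sigma=\{|\arg s|\le\pi/2-\theta_0\}$, where $\theta_0>0$ is arbitrary. Let $Y$ be a spherical harmonic of degree $\ell$, and set
\[
\nu=\ell+\tfrac n2-1,\qquad\Lambda=\nu+|s|,\qquad\partial=r\frac{\mathrm d}{\mathrm dr}.
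\]
All constants and error terms below are uniform in $\ell$ and in $s\in\Sigma$.

\emph{Step 1: separation of variables.} On functions $r^{1-n/2}v(r)Y$, the $L^2$ norm is that of $v$ in $L^2(r\ud r)$. The homogeneous equation reads
\begin{equation}\label{ode}
\partial^2v=\kappa^2v,\qquad \kappa(r)=\big(\nu^2+s^2r^2q_1(r)\big)^{1/2},\qquad\re\kappa>0.
\end{equation}
Write $[v,w]=v\,\partial w-w\,\partial v$. The solutions for $\beta=0$ are the modified Bessel functions $v_+=I_\nu(sr)$ and $v_-=K_\nu(sr)$, and $[v_-,v_+]=1$. Let $u$ be the solution of~\eqref{ode} equal to $v_+$ for $r\le a$. Let $u_\pm$ be the solutions equal to $v_\pm$ for $r\ge b$, and write
\[
u=\alpha u_++\gamma u_-,\qquad \alpha=[u_-,u],\qquad\gamma=-[u_+,u].
\]
We shall see that $\alpha\gamma\ne0$. The radial kernel of $R_1^\flat$ is $u(r_<)u_-(r_>)/\alpha$, where $r_<$ and $r_>$ are the smaller and the larger of $r,r'$.

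Let now $0<\arg s<\pi/2$. By~\eqref{cont}, the radial part of $R_1(\lambda)$ applied to a function supported in $B_a$ is a multiple of $H^{(1)}_\nu(\lambda r)$ for $r>b$. This is a multiple of
\[
K_\nu(e^{-i\pi}sr)=e^{i\pi\nu}(v_-+\eta v_+),\qquad\eta=i\pi e^{-i\pi\nu}
\]
(see~\cite[10.27.8 and 10.34.2]{NIST}). Put $\rho=\eta\gamma/\alpha$. If $\rho\neq1$, the radial kernel of $R_1$ is therefore $u(r_<)(u_-+\eta u_+)(r_>)/(\alpha-\eta\gamma)$. Subtracting, we find that the radial kernel of $R_1-R_1^\flat$ is
\begin{equation}\label{diff}
\frac{\rho}{1-\rho}\,\frac{u(r)u(r')}{\alpha\gamma}.
\end{equation}

\emph{Step 2: logarithmic derivatives.} Let $\zeta=\bar s/|s|$, so that $\re\zeta\ge\sin\theta_0$. We have $\re(\zeta\kappa^2)=(\nu^2+|s|^2r^2q_1)\re\zeta$, and $\arg\kappa$ lies between $0$ and $\arg s$. Hence, on $[a/2,2b]$,
\[
\Lambda/C\le\re\kappa\le|\kappa|\le C\Lambda,\qquad|\partial\kappa|\le C\Lambda .
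\]
The function $\mathcal E=\re(\zeta\bar u\,\partial u)$ tends to $0$ as $r\to0$, and
\[
\partial\mathcal E=\big(|\partial u|^2+(\nu^2+|s|^2r^2q_1)|u|^2\big)\re\zeta .
\]
So $\mathcal E>0$, and $m=\partial u/u$ is well defined. On $[a/2,2b]$, the derivative $\partial\mathcal E$ is comparable to $\mathcal N=|\partial u|^2+\Lambda^2|u|^2$, and $\mathcal N\ge2\Lambda\mathcal E$. It follows that
\begin{equation}\label{decay}
\int_0^a|u|^2r\ud r\le C\mathcal E(a)\le Ce^{-\Lambda/C}\mathcal E(b)\le Ce^{-\Lambda/C}|m(b)|\,|u(b)|^2 .
\end{equation}
Next, $z=\partial u-\kappa u$ satisfies $\partial z=-\kappa z-(\partial\kappa)u$ and $|z|\le C\mathcal N^{1/2}$. Let $\chi_1$ be a cutoff that vanishes at $a/2$ and equals $1$ on $[a,b]$. Then
\[
\partial(\chi_1^2|z|^2)\le-\frac\Lambda C\chi_1^2|z|^2+C\chi_1|z|\mathcal N^{1/2}\le\frac{C'}{\Lambda}\mathcal N .
\]
Integration gives $|z|^2\le C\mathcal E/\Lambda$ on $[a,b]$. Thus $|m-\kappa|^2\le C|m|/\Lambda\le C(1+|m-\kappa|)$, and
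\begin{equation}\label{wkb}
m=\kappa+O(1)\quad\text{on }[a,b].
\end{equation}
The same argument applies to $v_+$, with $\beta=0$. It also applies to $v_-$, if one changes $\kappa$ into $-\kappa$ and integrates from the right, since $\bar v_-\partial v_-$ tends to $0$ at infinity. Hence $v_\pm$ do not vanish, and
\begin{equation}\label{wkb0}
m_\pm:=\partial v_\pm/v_\pm=\pm(\nu^2+s^2r^2)^{1/2}+O(1)\quad\text{on }[a,b].
\end{equation}

\emph{Step 3: the reflection is only polynomially small.} We have $\partial[v_+,u]=s^2r^2\beta v_+u$, and $[v_+,u]=v_+u\,(m-m_+)$ vanishes at $a$. Therefore
\[
(m-m_+)(b)=s^2\int_a^b\beta(r)\exp\Big(-\int_r^b(m+m_+)\frac{\mathrm dr'}{r'}\Big)r\ud r .
\]
Put $r=b-y/\Lambda$ and $\kappa_b=\kappa(b)$. By~\eqref{wkb} and~\eqref{wkb0}, the exponent has real part at most $-y/C$. For bounded $y$ it equals $-2\kappa_by/(b\Lambda)+o(1)$ as $|s|\to\infty$. Since $\kappa_b/\Lambda$ stays in a compact subset of $\HH$, dominated convergence gives
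\begin{equation}\label{refl}
(m-m_+)(b)=\sigma M!\,b\,s^2\Big(\frac b{2\kappa_b}\Big)^{M+1}(1+o(1)).
\end{equation}
At $r=b$ we have
\[
\alpha=v_-u\,(m-m_-),\qquad\gamma=-v_+u\,(m-m_+),\qquad v_-v_+(m_+-m_-)=1,
\]
and both $m-m_-$ and $m_+-m_-$ equal $2\kappa_b+O(1)$. So $|\alpha\gamma|\ge C^{-1}\Lambda^{-M-1}|u(b)|^2$. By~\eqref{decay}, the operator with kernel~\eqref{diff} has, on $L^2((0,a),r\ud r)$, norm at most
\begin{equation}\label{mode}
C\Big(1+\frac1{|1-\rho|}\Big)\Lambda^{M+2}e^{-\Lambda/C}.
\end{equation}

\emph{Step 4: small divisors.} By Step 3,
\[
\rho=-\eta\,\tau\,\frac{I_\nu(sb)}{K_\nu(sb)},\qquad\tau=\frac{m-m_+}{m-m_-}(b)=C_0\,s^2\kappa_b^{-M-2}(1+o(1)),\qquad C_0>0 .
\]
So $\rho$ is holomorphic in $s$ and has no zero. Cauchy's estimate in a slightly larger sector gives $\tau'/\tau=O(1/|s|)$. Hence $\mathcal L=\log\rho$ satisfies
\[
\mathcal L'(s)=\frac{(m_+-m_-)(b)}s+\frac{\tau'}\tau=\frac{2\kappa_b}s+O(1/|s|).
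\]
The argument of $\kappa_b/s$ lies between $-\arg s$ and $0$. Thus $\re\mathcal L'\ge1/C$ and $|\mathcal L'|\le C\Lambda/|s|$.

For large integers $j$, consider the convex set $\Sigma_j=\{s\in\Sigma:j\le\re s\le j+1\}$. On this set $|\mathcal L(s)-\mathcal L(s')|\ge|s-s'|/C$, and $\mathcal L(\Sigma_j)$ has diameter at most $C(j+\nu)$. If $|1-\rho(s)|<(j+\nu)^{-4}$, then $\mathcal L(s)$ is within $2(j+\nu)^{-4}$ of $2\pi i\mathbb Z$. The points of $\Sigma_j$ where this happens are therefore covered by $C(j+\nu)$ sets of diameter $C(j+\nu)^{-4}$. Their arguments form a set of measure at most $C(j+\nu)^{-3}$, which is summable over $j$ and $\ell$.

By the Borel--Cantelli lemma, for almost every value of $\arg s$, we have $|1-\rho|\ge\Lambda^{-4}$ for all $\ell$ as soon as $|s|$ is large. We insert this in~\eqref{mode} and take the supremum over $\ell$.
\end{proof}

\subsection{Every source excites a resonance}

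We first need a rough bound. Estimates of this kind are classical in the counting of resonances~\cite{DZ}, and the exponent is of no importance.

\begin{Lemma}\label{lem:growth}
Let $q\in\mathscr Q$ and $F\in L^2(D)$. If $R(\lambda)F$ has no pole in $\HH$, then $\|R(\lambda)F\|_{L^2(D)}\le\exp(C|\lambda|^{13})$ for $|\arg\lambda|\le1/10$ and $|\lambda|$ large.
\end{Lemma}

\begin{proof}
Let $r$ be large, and let $\lambda$ lie in the closed disc of centre $\lambda_r=r(1+i/8)$ and radius $r/2$. Divide $D$ into equal cubes of side comparable to $r^{-4}$. Let $\Pi$ be the orthogonal projection of $L^2(D)$ onto the span of their indicator functions and of the polynomials of degree at most $r^2$. Its rank is at most $Cr^{12}$.

By Schur's test, $R_0$ for $\im\lambda\ge0$, and $R_0^\flat$ for $\im\lambda<0$, map $L^2(D)$ to $H^1(D)$ with norm $O(r)$, and so do their adjoints. By Poincar\'e's inequality and duality, their products with $\Id-\Pi$ on the right are $O(r^{-3})$. Taylor's formula for $e^{-i\lambda\omega\cdot y}$ shows that the product of the operator~\eqref{jump} with $\Id-\Pi$ is $O(e^{-r^2})$. Hence $\|K(\Id-\Pi)\|\le1/2$, while $\|K\|\le e^{Cr}$. We factor
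\[
\Id-K=\big(\Id-K(\Id-\Pi)\big)(\Id-N),\qquad N=\big(\Id-K(\Id-\Pi)\big)^{-1}K\Pi .
\]
Let $d_r(\lambda)=\det(\Id-\Pi N\Pi)$. Since $(\Id-N)^{-1}=\Id+N(\Id-\Pi N\Pi)^{-1}\Pi$, Cramer's rule bounds both $|d_r|$ and $|d_r|\,\|RF\|$ by $\exp(Cr^{13})$ on the disc.

At the centre, $(\Id-K)^{-1}$ is bounded independently of $r$, by~\eqref{flat} and~\eqref{cont}. So is $(\Id-\Pi N\Pi)^{-1}\Pi=\Pi(\Id-N)^{-1}\Pi$, and therefore $|d_r(\lambda_r)|\ge\exp(-Cr^{12})$.

The subharmonic function $\log^+\|RF\|$ is at most $Cr^{13}-\log|d_r|$. By Jensen's inequality, its mean on the boundary circle is $O(r^{13})$. By Poisson's formula it is $O(r^{13})$ on the concentric disc of radius $r/4$. That disc contains the segment $\{r+iy:|y|\le r/8\}$.
\end{proof}

\begin{Proposition}\label{prop:excite}
Let $0<a_0<a$, let $\qin$ be a medium equal to $1$ outside $B_{a_0}$, and let $q=\qin+\beta$, with $\beta$ as in~\eqref{coating}. If $F\in L^2(B_{a_0})$ is real and $R(\lambda)F$ has no pole in $\HH$, then $F=0$.
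\end{Proposition}

\begin{proof}
Let $X,X^\flat,X_1,X_1^\flat$ be the operators induced on $L^2(B_a)$ by $R,R^\flat,R_1,R_1^\flat$. The function $W=q-q_1=\qin-1$ is supported in $B_a$. The resolvent identities give
\[
X(\Id-\lambda^2WX_1)=X_1,\qquad X^\flat(\Id-\lambda^2WX_1^\flat)=X_1^\flat,\qquad(\Id-\lambda^2WX_1^\flat)^{-1}=\Id+\lambda^2WX^\flat .
\]
Choose $\theta<1/10$ as in Lemma~\ref{lem:coat}, with no resonance of $q$ on the half-line $\arg\lambda=-\theta$. On this half-line, $\lambda^2X^\flat$ and $\lambda^2X_1^\flat$ are bounded by~\eqref{flat}. Lemma~\ref{lem:coat} and a Neumann series then give $\|X-X^\flat\|\le Ce^{-\delta|\lambda|}$ for large $|\lambda|$.

The function
\[
J(\lambda)=X(\lambda)F-\overline{X(\bar\lambda)F}
\]
is holomorphic in $\HH$. As $F$ is real, $J=(X-X^\flat)F$ for $\im\lambda<0$. Moreover $J(\bar\lambda)=-\overline{J(\lambda)}$. Hence $e^{\delta\lambda}J(\lambda)$ is bounded on the boundary of $\{|\arg\lambda|\le\theta,\ |\lambda|\ge1\}$. Since $2\theta<\pi/13$, Lemma~\ref{lem:growth} and the Phragm\'en--Lindel\"of principle yield
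\[
\|J(\lambda)\|\le Ce^{-\delta\lambda}\qquad\text{for real }\lambda\ge1 .
\]

Let $f=F/q$ and $g\in C_c^\infty(A(a_0,a))$, and note that $q=1$ on this shell. By the spectral theorem,
\[
\scal{g}{\cos(t\sqrt L)f}=\int_{[0,\infty)}\cos(t\lambda)\ud\mu_g(\lambda)
\]
for a finite measure $\mu_g$. By Stone's formula, $\mu_g$ has the density $\frac\lambda{\pi i}\scal g{J(\lambda)}$ on $(0,\infty)$. This density decays exponentially, so the left side is real-analytic in $t\in\RR$. Its odd derivatives at $t=0$ vanish, and the even ones are $\scal{\Delta^jg}{f}=0$. Hence $\cos(t\sqrt L)f$ vanishes on $A(a_0,a)$ for all $t$.

Taking the Laplace transform, we see that $R^\flat(\lambda)F=0$ on this shell when $\im\lambda>0$. Then $G=\mathbf 1_{B_a}R^\flat(\lambda)F$ is supported in $\overline{B_{a_0}}$ and solves $(-\Delta-\lambda^2q)G=F$. By Lemma~\ref{lem:silent}, $F=0$.
\end{proof}

\subsection{Making the resonances audible}

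\begin{Lemma}\label{lem:audible}
Let $q\in\mathscr Q$, let $O$ be an open ball disjoint from $S$, and let $Z\subset\HH$ be compact. There are real smooth functions $h$, supported in $\overline O$ and arbitrarily small in $C^\infty$, such that all resonances of $q+h$ in $Z$ are audible.
\end{Lemma}

\begin{proof}
All perturbations below are real, smooth and supported in $\overline O$. We enlarge $Z$ to a closed disc in $\HH$ with no resonance on its boundary. For $h$ in a small open neighbourhood of $0$, this boundary remains free of resonances and the total multiplicity in $Z$ is constant.

\emph{Step 1: multiplicity one.} In this neighbourhood, choose $h$ so as to maximize the number of distinct resonances in $Z$, and rename $q+h$ as $q$. No resonance in $Z$ can now split under a small perturbation. Let $\lambda_0$ be one of them, with multiplicity $l$.

Fix any $h$, and let $d(\lambda,t)$ be the determinant of $q+th$. By the Weierstrass preparation theorem, near $(\lambda_0,0)$ it is the product of a nonvanishing analytic function and $(\lambda-\lambda(t))^l$, with $\lambda(t)$ analytic. We compute its logarithmic derivatives at $t=0$ in two ways:
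\begin{align}
-\partial_t\log d&=\lambda^2\tr\big(h(R-R_0)\big)=\frac{l\,\lambda'(0)}{\lambda-\lambda_0}+O(1),\label{d1}\\
-\partial_t^2\log d&=\lambda^4\tr(hRhR)=\frac{l\,\lambda'(0)^2}{(\lambda-\lambda_0)^2}+O\big(|\lambda-\lambda_0|^{-1}\big).\label{d2}
\end{align}
Let $(\lambda-\lambda_0)^{-N}E$ be the leading term of $R$ at $\lambda_0$. The kernel of $E$ is continuous and symmetric. By unique continuation it is not identically zero on $O\times O$. By polarization, the quadratic form
\[
\tr(hEhE)=\iint h(x)h(y)E(x,y)^2\ud x\ud y
\]
is nonzero for some $h$. So~\eqref{d2} forces $N=1$. Comparing leading terms in~\eqref{d1} and~\eqref{d2} now gives $l\tr(hEhE)=(\tr hE)^2$ for every $h$. Polarizing again, we obtain
\[
l\,E(x,y)^2=E(x,x)E(y,y)\qquad\text{on }O\times O .
\]
Thus $E(x,x)\neq0$ for some $x\in O$, and taking $y=x$ gives $l=1$.

\emph{Step 2: the sensor.} Audibility and multiplicity one are stable, so we may treat the finitely many resonances in $Z$ one after the other. Suppose that the resonance $\lambda_h$ of $q+h$ issued from $\lambda_0$ is inaudible for all $h$ in an open neighbourhood of $0$. Let $R_{[h]}$ be the resolvent of $q+h$, let $\psi_h$ be the state, and put
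\[
G_h(\lambda)=R_0(\lambda)\phi+\lambda^2R_{[h]}(\lambda)(q+h-1)R_0(\lambda)\phi\in L^2_{\rm loc}.
\]
Then $(-\Delta-\lambda^2(q+h))G_h=\phi$ and $\scal{G_h}v=\scal\phi{R_{[h]}v}$. The residue of $G_h$ at $\lambda_h$ is $\scal\phi{\psi_h}\psi_h=0$. So $G_h$ is holomorphic inside a fixed small circle around $\lambda_0$, and $\oint G_h\ud\lambda=0$ on that circle for all small $h$.

The derivative of $G_h$ with respect to $h$, in a direction $\dot h$, is $\lambda^2R_{[h]}\dot hG_h$. Differentiating the contour integral, we get $\scal{\dot h\psi_h}{G_h(\lambda_h)}=0$ for all $\dot h$. Hence $\psi_hG_h(\lambda_h)=0$ on $O$. The continuous function $\psi_h$ is not identically zero on $O$, so $G_h(\lambda_h)$ vanishes on a nonempty open subset of $O$. By unique continuation it vanishes on $\RR^n\setminus S$.

Since $h=0$ on $S$, the equation $(-\Delta-\lambda_h^2q)G=\phi$ thus has a solution supported in $S$, for every small $h$. By~\eqref{d1}, the derivative of $t\mapsto\lambda_{th}$ at $0$ is $\lambda_0^2\int h\psi_0^2$, which is nonzero for some $h$. So $\lambda_h$ takes uncountably many values. Lemma~\ref{lem:silent} gives $\phi=0$, a contradiction.
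\end{proof}

\subsection{The category argument}

Let $\Omega$ be a bounded open set, let $g\in L^2(\Omega)$ be real and let $\e>0$. We denote by $\mathscr P(\Omega,g,\e)$ the set of $q\in\mathscr Q$ for which
\[
\Big\|g-\re\sum_jz_j\psi_j\Big\|_{L^2(\Omega)}<\e
\]
for some finite family of audible states $\psi_j$ and numbers $z_j\in\CC$. This condition is stable under uniformly small perturbations of $q$ supported in a fixed compact set.

\begin{Proposition}\label{prop:dense}
Let $\qin$ be a medium equal to $1$ outside $B_{a_0}$, let $\Omega\subset B_{a_0}$, and let $a_1>a_0$ with $a_1\ge1$. There are $h\in C_c^\infty(A(a_0,a_1))$, arbitrarily small in $C^\infty$, such that $\qin+h\in\mathscr P(\Omega,g,\e)$.
\end{Proposition}

\begin{proof}
It is enough to make $h$ small in $C^N$ for a given $N$. Take $a_0<a<b<a_1$ and $M>N+1$ in~\eqref{coating}, and take $\sigma$ so small that $\beta$ is small in $C^N$. For the medium $\qin+\beta$, consider the functions
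\begin{equation}\label{contour}
\re\oint_\Gamma\lambda^jR(\lambda)v\ud\lambda .
\end{equation}
Here $j\ge0$, $v\in L^2_{\rm comp}$ is complex-valued, and $\Gamma$ is a circle in $\HH$ that meets no resonance.

Let a real $F\in L^2(\Omega)$ be orthogonal to all of them. Using both $v$ and $iv$, and the symmetry of $R$, we find $\oint_\Gamma\lambda^jR(\lambda)F\ud\lambda=0$ for all $j$ and $\Gamma$. So $R(\lambda)F$ has no pole, and $F=0$ by Proposition~\ref{prop:excite}. Consequently some finite sum of functions~\eqref{contour} is at distance less than $\e$ from $g$ in $L^2(\Omega)$.

This remains true, with the same $j,v,\Gamma$, after a uniformly small change of the medium in the shell $A(a_0,a_1)$. We first replace $\beta$ by a mollification, which is uniformly close to it and has no larger $C^N$ norm. The shell has diameter at least $2$, so it contains a closed ball $\overline O$ disjoint from $S$. We then apply Lemma~\ref{lem:audible}, where $Z$ is the union of the finitely many closed discs bounded by the circles $\Gamma$. For the resulting medium, each of the contour integrals is a linear combination of audible states.
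\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:long}]
For $a<1$, the set $\mathscr P(B_a,g,\e)\cap\mathscr X_B$ is open in $\mathscr X_B$. It is also dense. Indeed, if $q\in\mathscr X_B$, then $q-1$ vanishes to infinite order on the unit sphere. Cutting it off, we approximate $q$ in $C^\infty$ by a smooth medium equal to $1$ outside some $B_{a_0}$, with $a<a_0<1$. We then apply Proposition~\ref{prop:dense} with $a_1=1$.

We intersect these sets over rational $a\in(0,1)$, rational $\e>0$, and $g$ in a countable dense subset of real $L^2(B_a)$. For $q$ in this residual set, the real and imaginary parts of the audible states span a dense subspace of each $L^2(B_a)$. Lemma~\ref{lem:hear} gives the first assertion.

There are countably many audible states, and they are smooth. A smooth function vanishes to infinite order at almost every point of its zero set. By unique continuation, the zero set of each state therefore has measure zero. For $x_0$ outside the union of these sets, the same states are audible for $\delta_{x_0}$, and Lemma~\ref{lem:hear} applies again.
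\end{proof}

\begin{Remark}
The medium was only modified near the unit sphere. So Theorem~\ref{th:long} also holds within the set of $q\in\mathscr X_B$ that agree with a given element of $\mathscr X_B$ on a given ball $B_{a_0}$, $a_0<1$. The body itself may be homogeneous, and only a thin layer around it needs to be generic.
\end{Remark}

\section{Proof of Theorem~\ref{th:short}}\label{sec:short}

The sensor $\phi$ and the set $\Omega$ are fixed in this section.

\subsection{Dependence on the medium}

\begin{Lemma}\label{lem:escape}
The set $\Xe$ is open in $\mathscr X$, and $T_*$ is finite and upper semicontinuous on it.
\end{Lemma}

\begin{proof}
Rays solve $\dot x=c^2\xi$, $\dot\xi=-c|\xi|^2\nabla c$, with $c|\xi|=1$. Hence
\[
\frac{\mathrm d}{\mathrm dt}|x|^2=2c^2\,x\cdot\xi,\qquad\frac{\mathrm d}{\mathrm dt}(x\cdot\xi)=1-\frac{x\cdot\nabla c}c .
\]
Let $q\in\Xe$. Choose $r_0$ such that $\overline\Omega\subset B_{r_0}$ and such that the last expression is at least $1/2$ for $|x|\ge r_0$, for all media near $q$. A ray that enters the open set $\{|x|>r_0,\ x\cdot\xi>0\}$ stays in it and tends to infinity. Conversely, a ray that tends to infinity enters this set.

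By compactness, all rays of $q$ issued from $\supp\phi$ are in this set at a common time $T_1$. The same then holds for nearby media, so these belong to $\Xe$ and satisfy $T_*\le T_1$. Finally, a limit of rays from $\supp\phi$ to $\overline\Omega$ with lengths at most $T_1$ is such a ray for the limiting medium. This gives the semicontinuity.
\end{proof}

For a real $\vartheta\in C_c^\infty(\RR)$, we define $w_q(\vartheta)\in L^2(\Omega)$ by
\[
\scal{w_q(\vartheta)}F=\int y_{F/q}(t)\,\vartheta'(t)\ud t=\scal{\phi}{\Phi(L)(F/q)},\qquad\Phi(z)=\int\vartheta'(t)\cos(t\sqrt z)\ud t .
\]
This vector depends continuously on $q$ for the uniform norm. To see this, write $\Phi(L)=(1+L)^{-1}\Phi_1(L)$, where $\Phi_1(z)=(1+z)\Phi(z)$ is continuous on $[0,\infty)$ and tends to $0$ at infinity. The operator $(1+L)^{-1}=(q-\Delta)^{-1}q$ is norm continuous in $q$, from $L^2$ to $H^2$. The operator $\Phi_1(L)$ is a limit of polynomials in $(1+L)^{-1}$, in norm and locally uniformly in $q$, so it is norm continuous on $L^2$.

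It follows that the sets
\[
\mathscr U(\mathcal I,g,\e)=\big\{q\in\mathscr X:\ \|g-w_q(\vartheta)\|_{L^2(\Omega)}<\e\text{ for some }\vartheta\in C_c^\infty(\mathcal I)\big\}
\]
are open. From now on, $g$ runs through a countable dense subset of real $L^2(\Omega)$ and $\e$ through the positive rationals. A function $F$ is orthogonal to the subspace $w_q(C_c^\infty(\mathcal I))$ exactly when $y_{F/q}$ is constant on $\mathcal I$. Hence, for $q\in\mathscr X$,
\begin{equation}\label{equiv}
\text{the record on $\mathcal I$ determines the sources in $\Omega$}\iff q\in\bigcap_{g,\e}\mathscr U(\mathcal I,g,\e).
\end{equation}

\subsection{Construction of analytic media}

\begin{Proposition}\label{prop:analytic}
There is a dense set of real-analytic $q\in\mathscr X$ for which the record on every half-line $(T,\infty)$, $T>0$, determines the sources in $\Omega$.
\end{Proposition}

\begin{proof}
List the sets $\mathscr U((T,\infty),g,\e)$, with $T$ a positive integer, as $\mathscr U_1,\mathscr U_2,\dots$ We claim that, for all $j$ and $r$, every $q\in\mathscr X$ is a limit in $\mathscr X$ of media $q'\in\mathscr U_j$ \emph{that agree with $q$ on $B_r$}.

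Indeed, cutting off $q-1$ far away, we approximate $q$ in $\mathscr X$ by a medium $\qin$ that equals $q$ on $B_r$ and $1$ outside a ball $B_{a_0}\supset B_r\cup\Omega$. Proposition~\ref{prop:dense}, with $a_1=a_0+1$, gives $q'=\qin+h\in\mathscr P(\Omega,g,\e)$ close to $\qin$. By Lemma~\ref{lem:hear}, the real and imaginary parts of the audible states of $q'$ lie in the closure of $w_{q'}(C_c^\infty(T,\infty))$. So $q'\in\mathscr U((T,\infty),g,\e)$, which proves the claim.

For $v\in\mathscr S$ and $\tau>0$, the function $e^{\tau\Delta}v$ extends to an entire function on $\CC^n$, and it tends to $v$ in $\mathscr S$ as $\tau\to0$. If $v=0$ on $B_{3j}$, the formula for the heat kernel gives
\begin{equation}\label{heat}
|e^{\tau\Delta}v(z)|\le(4\pi\tau)^{-n/2}e^{-3j^2/(4\tau)}\|v\|_{L^1},\qquad z\in\CC^n,\ |z|\le j .
\end{equation}
This is because $\re\sum_i(z_i-y_i)^2=|\re z-y|^2-|\im z|^2\ge3j^2$ for $|y|\ge3j$.

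Fix a complete metric on $1+\mathscr S$. Let $\mathscr O_1\subset\mathscr X$ be a nonempty open set, and choose an entire function $q^{(1)}\in\mathscr O_1$. Suppose that an open set $\mathscr O_j$ and an entire $q^{(j)}\in\mathscr O_j$ are given. By the claim, some $q'\in\mathscr O_j\cap\mathscr U_j$ agrees with $q^{(j)}$ on $B_{3j}$. Put
\[
q^{(j+1)}=q^{(j)}+e^{\tau\Delta}(q'-q^{(j)}).
\]
For small $\tau$, this entire function lies in $\mathscr O_j\cap\mathscr U_j$, and $|q^{(j+1)}-q^{(j)}|\le2^{-j}$ on $\{|z|\le j\}$ by~\eqref{heat}. Let $\mathscr O_{j+1}$ be an open ball centred at $q^{(j+1)}$, of radius at most $2^{-j}$, whose closure lies in $\mathscr O_j\cap\mathscr U_j$.

The sequence $q^{(j)}$ converges in $1+\mathscr S$ and also locally uniformly on $\CC^n$. Its limit is entire and belongs to $\mathscr O_1$ and to every $\mathscr U_j$. We conclude by~\eqref{equiv}.
\end{proof}

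\subsection{Shortening the record}

We use the propagation of analytic singularities~\cite{Ho71}, in the following form. \emph{Let $P$ be a differential operator with real-analytic coefficients, whose principal symbol is real and has a nonzero gradient in the dual variables on the characteristic set. If a distribution $u$ solves $Pu=0$, then its analytic wave front set is contained in the characteristic set and is invariant under the bicharacteristic flow.}

\begin{Lemma}\label{lem:coda}
If $q\in\Xe$ is real-analytic and $f\in L^2(\Omega)$, then $y_f$ is real-analytic on $(T_*(q),\infty)$.
\end{Lemma}

\begin{proof}
The pressure solves $(q\partial_{tt}-\Delta)p=0$ on $\RR\times\RR^n$. By finite speed of propagation, it vanishes near $\{0\}\times(\RR^n\setminus\overline\Omega)$. Let $t>T_*(q)$ and $x\in\supp\phi$. A null bicharacteristic over $(t,x)$, followed back to time $0$, projects onto a ray of length $t$ issued from $x$. This ray ends outside $\overline\Omega$, so the bicharacteristic does not meet the analytic wave front set of $p$. Hence $p$ is real-analytic near $(T_*(q),\infty)\times\supp\phi$. It remains to integrate against $\phi$.
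\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:short}]
Let $\mathcal I$ be a nonempty open interval with rational endpoints. By Lemma~\ref{lem:escape}, the set $\mathscr O_{\mathcal I}=\{q\in\Xe:T_*(q)<\inf\mathcal I\}$ is open in $\mathscr X$. The media of Proposition~\ref{prop:analytic} are dense in it. For such a medium, a signal that is constant on $\mathcal I$ is constant on $(T_*,\infty)$ by Lemma~\ref{lem:coda}, so its source is zero. By~\eqref{equiv}, each of the open sets $\mathscr U(\mathcal I,g,\e)\cap\mathscr O_{\mathcal I}$ is therefore dense in $\mathscr O_{\mathcal I}$.

We remove from $\Xe$ the countably many nowhere dense sets $\mathscr O_{\mathcal I}\setminus\mathscr U(\mathcal I,g,\e)$. What remains is residual. If $q$ belongs to it, then by~\eqref{equiv} the record on each rational interval $\mathcal I$ with $\inf\mathcal I>T_*(q)$ determines the sources in $\Omega$. Every nonempty open subinterval of $(T_*(q),\infty)$ contains such an interval.
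\end{proof}

\section{Proof of Theorem~\ref{th:bfn}}\label{sec:bfn}

In this section, $\|\cdot\|$ is the norm of $H_0^1(\Omega)$. Let $e=f_j-f$ and $u=\tilde p_j-p$. Then
\[
q\,\partial_{tt}u-\Delta u=k\,\phi\,z,\qquad z(t)=\scal{\phi}{\partial_tu(t)},
\]
and $u$ has at time $T$ the Cauchy data of $u_0=\cos(t\sqrt L)e$. So $f_{j+1}-f=\mathcal Me$, where $\mathcal Me=P_\Omega u(0)$ is linear in $e$.

The energy $\int(q|\partial_tu|^2+|\nabla u|^2)$ has derivative $2kz^2$ and equals $\|e\|^2$ at time $T$. Hence
\begin{equation}\label{energy}
\|\mathcal Me\|^2\le\|e\|^2-2k\int_0^Tz^2\ud t .
\end{equation}
The difference $u-u_0$ has zero Cauchy data at time $T$ and the source term $k\phi z$. The energy inequality for it, followed by~\eqref{energy}, gives
\[
\|e-\mathcal Me\|^2\le C\int_0^Tz^2\ud t\le C'\big(\|e\|^2-\|\mathcal Me\|^2\big).
\]
We apply this to $\mathcal M^je$ and sum over $j$. It follows that $\mathcal M^j(\Id-\mathcal M)e\to0$ for every $e$. Since $\mathcal M$ is a contraction of a Hilbert space, the closure of the range of $\Id-\mathcal M$ is the orthogonal complement of $\mathcal K_T=\ker(\Id-\mathcal M)$. Thus $\mathcal M^j$ converges strongly to the orthogonal projection $Q_T$ onto $\mathcal K_T$, and
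\[
f_j\longrightarrow f^T=f+Q_T(f_1-f).
\]

If $e\in\mathcal K_T$, then $z=0$ by~\eqref{energy}, so $u=u_0$ and $y_e$ is constant on $(0,T)$. Conversely, if $y_e$ is constant on $(0,T)$, then $u_0$ solves the backward problem, and $\mathcal Me=e$. So $\mathcal K_T$ consists of the sources in $H_0^1(\Omega)$ whose signal is constant on $(0,T)$.

In case (i), $\mathcal K_T=\{0\}$ by Theorem~\ref{th:short}. In case (ii), the closed subspaces $\mathcal K_T$ decrease with $T$, and their intersection is $\{0\}$ by Theorem~\ref{th:long}. Hence $Q_T\to0$ strongly as $T\to\infty$. \qed

\section{Conclusions}

The failure of uniqueness with finitely many sensors, familiar from constant and radial speeds, is exceptional in the sense of Baire. In the two classes of media considered here, a generic known speed lets one scalar signal determine the whole source, and nudging recovers the source from that signal. In Theorem~\ref{th:short}, the information is carried entirely by the smooth tail that follows the last wave front.

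These are statements about exact data. The proofs give no explicit speed, no stability estimate and no convergence rate. They also leave open whether a record of finite duration suffices in the setting of Theorem~\ref{th:long}, where the sensor may lie in an exactly homogeneous fluid.

\end{document}
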